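# The Query Complexity of Flatness-Biased Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-aware SGLD (fSGLD) aims at the Gibbs measure of $u+\frac{\sigma^2}{2}\operatorname{tr}\nabla^2u$ at inverse temperature $\beta$, using one gradient per step. We determine how many queries any algorithm needs for this target when $u$ is smooth and well conditioned on $\mathbb R^d$. If $\sigma^2d$ is below an explicit threshold, the answer is $1+d\min\{1,\beta\sigma^4\}$ up to logarithms, at Wasserstein accuracy comparable to the width of the target. The lower bound holds even if the minimizer of $u$ is known and each query returns the exact Hessian. Under the coupling $\beta\sigma^4=\beta^{-\eta}$ prescribed for fSGLD, we also attain it in total variation when $\beta\ge d^2$. The upper bound rests on a thermostatted flow that makes the error of a randomized trace estimate an isotropic Gaussian, so that it can serve as the Langevin noise. Above the threshold, exponentially many queries are necessary.

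## 1 Introduction

Penalizing the trace of the Hessian is a common way to favor flat minima. Bruno, Hwang, An, Sabanis and Lim (2025) proposed fSGLD, which obtains this penalty by evaluating each Langevin gradient at a randomly perturbed point. They tie the perturbation scale to the temperature by
$$\sigma=\beta^{-(1+\eta)/4},\qquad \eta\in(0,1),\tag{1}$$
and bound the distance to the flatness-biased Gibbs measure. Their bound contains a term $\underline D$ that is small only if $\beta^\eta\gg d^2$.

One step of fSGLD costs the same as one step of SGLD. This leaves open whether a flatness-biased *sample* can cost the same as an ordinary one. It also leaves open whether the exponent $1/4$ in (1), which comes from a Taylor remainder, matters for other algorithms.

We answer both questions for strongly convex objectives, where metastability plays no role. Computing the gradient of the penalty by finite differences takes about $d$ gradients of $u$. We show that $\beta\sigma^4$ is, up to logarithms, the fraction of that work which an optimal sampler performs. Thus $1/4$ is the exponent at which savings become possible. Under (1), flatness has polylogarithmic cost down to $\beta^\eta\approx d$, well beyond the range $\beta^\eta\gg d^2$, and no algorithm extends this further.

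## 2 Problem Setting and Oracle Model

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear form, and $H=\nabla^2u$. For a symmetric trilinear form $T$, the vector $T[a,b]$ represents $T[a,b,\cdot]$. The letters $\xi,\xi'$ denote independent standard Gaussian vectors. Constants $c,C>0$ are universal and may change between lines, while $c_\delta,C_\delta$ may depend on $\delta$. Inside $\mathrm{TV}$, $\mathrm{KL}$ and $W_p$, a random variable stands for its law.

### 2.1 The Flatness-Biased Target

Define
$$v=u+\tfrac{\sigma^2}{2}\operatorname{tr}H,\qquad g(\theta)=\mathbb E\,u(\theta+\sigma\xi),\qquad \pi_F\propto e^{-\beta F}.$$
The target is $\pi^\star=\pi_v$. With exact gradients, fSGLD is the recursion
$$\theta_{k+1}=\theta_k-\lambda\nabla u(\theta_k+\sigma\xi'_{k+1})+\sqrt{2\lambda/\beta}\,\xi_{k+1}.\tag{2}$$
Its continuous-time limit has invariant measure $\pi_g$. The gradient of $v$ is
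$$\nabla v=\nabla u+\tfrac{\sigma^2}{2}\tau,\qquad \tau(\theta)=\sum_{i=1}^d\nabla^3u(\theta)[e_i,e_i].$$

### 2.2 Oracle Model

An $n$-query algorithm knows $d,\beta,\sigma$, may randomize, and uses exact real arithmetic. It chooses at most $n$ points adaptively and returns $\hat\theta\in\mathbb R^d$. A *gradient query* returns $\nabla u$. A *second-order query* returns $(u,\nabla u,H)$.

### 2.3 Why Does Flatness Cost $\beta\sigma^4d$ Queries?

This subsection gives motivation only. If $\|\nabla^3u\|\le1$, the penalty can move the mode by about $\sigma^2d$. Averaging $n$ Hutchinson probes $\nabla^3u[\xi,\xi]$ locates the new mode to within $\sigma^2d/\sqrt n$. The target has width $\sqrt{d/\beta}$, and the two lengths agree at $n=\beta\sigma^4d$.

Total variation is more demanding. To make the estimation error negligible in that metric, one would have to reduce it to $\beta^{-1/2}$, which takes $\beta\sigma^4d^2$ probes. We leave the error large and control its law.

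## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1 (Smoothness).** $u\in C^4(\mathbb R^d)$, with $\|\nabla^3u\|\le1$ and $\|\nabla^4u\|\le1$ everywhere.

**Assumption 3.2 (Conditioning).** $\frac12I\preceq H\preceq2I$ everywhere, and $\nabla u(0)=0$.

Let $\mathcal U_d$ be the class satisfying both assumptions. Its members are dissipative, have Lipschitz gradients, and satisfy $|g-v|\le\sigma^4d^2/8$. They therefore meet the hypotheses of Bruno et al. with dimension-free constants and no data noise. On this class, $|\tau|\le d$ and $\|\nabla\tau\|\le d$, so
$$\tfrac12(1-\sigma^2d)\,I\preceq\nabla^2v\preceq(2+\tfrac12\sigma^2d)\,I.\tag{3}$$

### 3.2 A Lower Bound for All Algorithms

**Theorem 3.3.** There are universal $c,d_0>0$ with the following property. Let $d\ge d_0$, $\sigma^2d\le1$, $0\le n\le d/4$ and $F\in\{v,g\}$. For every algorithm making $n$ second-order queries, there is $u\in\mathcal U_d$ such that
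$$\mathbb EF(\hat\theta)-\min F\ge\frac{c\,\sigma^4d^2}{n+1}.$$
If also $n+1\le c\beta\sigma^4d$, then for the same $u$,
$$\mathrm{TV}(\hat\theta,\pi_F)\ge1-e^{-cd},\qquad W_1(\hat\theta,\pi_F)\ge\sqrt{d/\beta}.$$

Under (1), the numerator $\sigma^4d^2$ is the term $d^2/\beta^{1+\eta}$ in the excess-risk bound of Bruno et al. There it arises from fourth derivatives. Our instances are cubic polynomials near the origin, so the obstruction has a different source: the queries carry too little information about $\tau$.

### 3.3 Matching Upper Bounds

The main tool is a gradient estimator whose error has a prescribed Gaussian law. It requires no convexity.

**Proposition 3.4.** Let Assumption 3.1 hold. Given $\theta\in\mathbb R^d$, $s>0$ and $\varepsilon\in(0,\frac12]$, one can sample within total variation $\varepsilon$ of $\mathcal N(\nabla v(\theta),s^2I)$ using at most
$$C\big(1+d\min\{1,\sigma^4/s^2\}\big)\log^4(ed/\varepsilon)$$
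gradient queries.

Apply this $k$ times, with $s^2=2/(\lambda\beta)$ and accuracy $\varepsilon/k$, to obtain the following.

**Corollary 3.5.** Under Assumption 3.1, the first $k$ steps of
$$\theta_{j+1}=\theta_j-\lambda\nabla v(\theta_j)+\sqrt{2\lambda/\beta}\,\xi_{j+1}\tag{4}$$
can be simulated jointly, within total variation $\varepsilon$, using at most $Ck(1+d\min\{1,\lambda\beta\sigma^4\})\log^4(ekd/\varepsilon)$ gradient queries.

Whenever $\lambda\beta\sigma^4d\le1$, the Langevin algorithm for $v$ itself therefore costs polylogarithmically many gradients per step. The surrogate $g$, which causes the term $\underline D$, is not needed.

**Theorem 3.6.** Let $\delta\in(0,1)$, $\sigma^2d\le1-\delta$, $\beta\ge1$ and $\varepsilon\in(0,\frac12]$. Put $\Lambda=\log(e\beta d/\varepsilon)$. There are algorithms with the following guarantees for every $u\in\mathcal U_d$.

(a) $W_1(\hat\theta,\pi^\star)\le\varepsilon\sqrt{d/\beta}$, using at most $C_\delta\Lambda^5\big(\varepsilon^{-2}+d\min\{\varepsilon^{-2},\beta\sigma^4\}\big)$ gradient queries.

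(b) $\mathrm{TV}(\hat\theta,\pi^\star)\le\varepsilon$, using at most $C_\delta\Lambda^6(1+\beta\sigma^4d)\big(1+\frac{d^2}{\beta\varepsilon^2}\big)$ gradient queries.

At constant $\varepsilon$, part (a) matches Theorem 3.3 up to logarithms. Part (b) matches it when $\beta\sigma^4\le1$ and $\beta\ge d^2/\varepsilon^2$. In these ranges, replacing gradient queries by full Hessians saves at most logarithmic factors.

### 3.4 A Sharp Threshold for Tractability

The condition $\sigma^2d<1$ cannot be relaxed by any constant factor.

**Theorem 3.7.** Let $\delta\in(0,1]$ and $\sigma^2d\ge1+\delta$. Suppose that $d\ge C_\delta$ and $\beta\sigma^2\ge C_\delta$. Consider any algorithm making at most $2^{\delta d/20}$ queries, each returning derivatives of all orders. There is a smooth $u\in\mathcal U_d$ for which
$$\mathrm{TV}(\hat\theta,\pi^\star)\ge\tfrac12,\qquad W_1(\hat\theta,\pi^\star)\ge\sqrt{d/\beta}.$$

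### 3.5 Consequences for the $\beta$–$\sigma$ Coupling

Fix $\eta,\delta\in(0,1)$, impose (1), and let $d$ be large. The table gives the worst-case cost of achieving $W_1\le\frac12\sqrt{d/\beta}$ on $\mathcal U_d$. Where $\beta\ge d^2$, it also gives the cost of achieving total variation $\frac14$.

| Inverse temperature | Queries |
|---|---|
| $\beta\ge d^{1/\eta}$ | polylogarithmic in $\beta d$ |
| $(1+\delta)d^{2/(1+\eta)}\le\beta\le d^{1/\eta}$ | $d\beta^{-\eta}$, up to logarithms |
| $C_{\delta,\eta}\le\beta\le(1-\delta)d^{2/(1+\eta)}$ | $e^{\Omega(d)}$ |

**Remark 3.8.** On $\mathcal U_d$, the log-Sobolev inequality for $\pi_u$ gives $\mathrm{KL}(\pi^\star\|\pi_u)\le\beta\sigma^4d^2/4$. In the range $\beta^\eta\gg d^2$, where $\underline D$ is small, the penalty thus has almost no effect on this class.

The recursion (2) does not attain the optimal total variation rate.

**Proposition 3.9.** Let $d\ge d_0$, $0<\lambda\le\frac12$ and $\theta_0=0$. If (2) satisfies $\mathrm{TV}(\theta_k,\pi^\star)\le\frac12$ for both $u=\frac12|\theta|^2$ and $u=|\theta|^2$, then $k\ge c\beta\sigma^2\sqrt d$.

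For example, take $\eta=0.1$, as Bruno et al. do, and $\beta=d^3$. Then fSGLD needs $\Omega(d^{1.85})$ gradients, while the optimum is $d^{0.7}$ up to logarithms.

## 4 Related Work and Discussions

**Sampling with Exact Gradients.** Chewi et al. (2023) prove query lower bounds for log-concave sampling that are logarithmic in $d$ at a fixed condition number. A recent preprint (OpenAI, 2026) samples with $d^{o(1)}$ queries when the Hessian lies between $I$ and $2I$. Theorem 3.3 gives a polynomial lower bound although its targets are well conditioned. This is possible because the oracle describes $u$, while the target is defined by $v$ or $g$.

**Sampling with Stochastic Gradients.** The lower bounds of Chatterji et al. (2022) and Chen et al. (2026) rely on oracle noise, which is absent here. The closest upper bound is that of Chen et al. Applied to Hutchinson's estimator, it gives $\tilde O(\sqrt d+\beta\sigma^4d^2)$ queries in total variation, with polylogarithmic dependence on $1/\varepsilon$. For $\beta\ge d^2/\varepsilon^2$, Theorem 3.6 reduces the flatness term by a factor of $d$.

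Vollmer et al. (2016) and Das et al. (2023) compensate for gradient noise by reducing the injected noise. Paulin and Whalley (2026) bound its effect through Gaussian convolution inequalities. These analyses leave errors polynomial in the step size. Proposition 3.4 uses the symmetry of $\nabla^3u$ to correct the entire error law, at a cost polylogarithmic in the accuracy.

**Trace Estimation and Lower Bound Methods.** Random probing goes back to Girard (1989) and Hutchinson (1989). Meyer et al. (2021) study the query complexity of estimating a single matrix trace. Conditioning a Gaussian ensemble on adaptive queries is a standard technique (Simchowitz et al., 2018). The fact that a Hessian query fixes one argument of a cubic form is also used in arXiv:2612.25554, for convex optimization. Hiding mass in one of many balls is standard too (Ge et al., 2018). The point of Theorem 3.7 is to do so with a strongly convex $u$, at the exact threshold given by (3).

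**Thermostats and Integrators.** Our flow adapts the Nosé–Hoover thermostat (Hoover, 1985). Treating an estimator's randomness as a dynamical variable appears in pseudo-marginal HMC (Alenlöv et al., 2021). We also use synchronous coupling of HMC (Mangoubi and Smith, 2021), high-order ODE solvers (Lee et al., 2018), and the Girsanov analysis of Ozaki's discretization (Dalalyan, 2017).

## 5 Conclusion and Limitations

Below the threshold $\sigma^2d=1$, a flatness-biased sample costs $1+d\min\{1,\beta\sigma^4\}$ queries, up to logarithms. Above it, the cost is exponential once $\beta\sigma^2$ is large.

**Limitations and Future Directions.** The lower bounds are worst-case statements and do not describe any particular neural network. The upper bounds use exact gradients and finite differences, and we do not treat minibatch noise or rounding. Our total variation bounds are shown to match only for $\beta\sigma^4\le1$ and $\beta\ge d^2/\varepsilon^2$. We have not optimized the logarithmic factors.

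## A Appendix Roadmap

- Appendix B proves the lower bound, Theorem 3.3.
- Appendix C constructs the Gaussian estimator of Proposition 3.4.
- Appendix D proves the upper bounds, Theorem 3.6.
- Appendix E proves the threshold result, Theorem 3.7.
- Appendix F proves Proposition 3.9.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,9]$ and $0$ on $[16,\infty)$. We write $\theta_F$ for the minimizer of a strongly convex function $F$.

## B Proof of Theorem 3.3

### B.1 The Random Objective

Write $\theta=(x,y)\in\mathbb R^p\times\mathbb R^q$, where $p=\lfloor d/2\rfloor$ and $q=d-p$. For $i\le p$, let $a_i\sim\mathcal N(0,1)$. Let $W_i$ be a symmetric $q\times q$ matrix with $\mathcal N(0,1)$ entries on the diagonal and $\mathcal N(0,\frac12)$ entries above it. All these variables are independent. For a small universal $\alpha>0$, set
$$A_i=\frac{\alpha}{\sqrt d}(a_iI+W_i),\qquad A(x)=\sum_ix_iA_i,\qquad t=(\operatorname{tr}A_i)_{i\le p},$$
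$$u=\tfrac12|\theta|^2+w,\qquad w(x,y)=\chi(|x|^2)\chi(|y|^2)\,y^\top A(x)y.$$

For unit vectors $x,y,y'$, the variable $y^\top A(x)y'$ is a centered Gaussian with variance at most $2\alpha^2/d$. Its supremum is at most twice its maximum absolute value over three $\frac16$-nets, each of size at most $13^d$. Hence the event
$$\mathcal E=\Big\{\sup_{|x|=1}\|A(x)\|\le14\alpha\Big\}$$
fails with probability at most $2\cdot13^{3d}e^{-49d/4}\le e^{-d}$.

The cutoffs have dimension-free derivative bounds. On $\mathcal E$, Leibniz's rule therefore gives $\|\nabla^jw\|\le C\alpha$ for $j=2,3,4$. Choose $\alpha\le1/42$ so that $C\alpha\le\frac14$. Then, on $\mathcal E$, we have $u\in\mathcal U_d$ and $\frac12I\preceq\nabla^2F\preceq2I$ for both choices of $F$.

### B.2 Reduction to Estimating $t$

We claim that for $|x|\le1$,
$$\nabla_xF(x,0)=x+\sigma^2M(x)t,\qquad\|M(x)-I\|\le\tfrac12,\tag{5}$$
where $M(x)$ does not depend on $A$.

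For $F=v$, we have $\Delta w=2\langle t,x\rangle$ near $(x,0)$, so $M=I$. For $F=g$, rotational symmetry in $y$ gives
$$g(x,0)=\tfrac12|x|^2+\tfrac12\sigma^2d+\sigma^2b\,\langle t,\Phi(x)\rangle,$$
where
$$b=\mathbb E\big[\chi(\sigma^2|\xi_y|^2)\,\xi_{y,1}^2\big],\qquad\Phi(x)=\mathbb E\big[\chi(|x+\sigma\xi_x|^2)(x+\sigma\xi_x)\big].$$
Since $\mathbb P(|\sigma\xi|>2)\le e^{-d/2}$, we have $|b-1|+\|\nabla\Phi(x)-I\|\le Ce^{-d/4}$. This proves (5) for $d\ge d_0$.

Now work on $\mathcal E$. The function $F$ is even in $y$, so $\theta_F=(x_F,0)$. Also $|t|\le14\alpha d$, which gives
$$|x_F|\le2|\nabla F(0)|\le3\sigma^2|t|\le1.$$
Let $\hat x$ be the projection of the first block of $\hat\theta$ onto the unit ball, and put $\hat t=-\sigma^{-2}M(\hat x)^{-1}\hat x$. By (5),
$$|\hat\theta-\theta_F|\ge|\hat x-x_F|\ge\tfrac12|\nabla_xF(\hat x,0)|\ge\tfrac14\sigma^2|t-\hat t|.\tag{6}$$

### B.3 The Conditional Law of $t$

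In this step we do not condition on $\mathcal E$. Extend the algorithm arbitrarily to objectives outside $\mathcal U_d$, keeping its query budget, and fix its random seed.

At a query $(x,y)$, reveal the matrix $A(x)$ and all the vectors $A_iy$. These determine $u$, $\nabla u$ and $H$ at that point. After the last query, enlarge the spans of the queried $x$'s and $y$'s to $n$-dimensional subspaces $X$ and $Y$. Reveal $A(x)$ for all $x\in X$, and $A_iy$ for all $y\in Y$ and all $i$.

Given the earlier answers, each new answer is a fixed linear function of the Gaussian vector $A$. By induction, the conditional law of $A$ is the one it would have if $X$ and $Y$ had been chosen in advance. The prior is invariant under rotations of $\mathbb R^p$ and $\mathbb R^q$. We may therefore compute in bases in which $X$ and $Y$ are spanned by the first $n$ coordinate vectors.

For $i>n$, only the first $n$ columns of $A_i$ have been observed. The off-diagonal entries are independent of $a_i$ and of the diagonal. The diagonal entries provide $n$ observations of $a_i$ with independent unit-variance noise, so $a_i$ has conditional variance $1/(n+1)$. The unobserved part of $t_i$ is
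$$\frac\alpha{\sqrt d}\Big((q-n)a_i+\sum_{j>n}(W_i)_{jj}\Big).$$
Thus the $p-n\ge d/5$ coordinates $t_i$ with $i>n$ are conditionally independent Gaussians. Their common variance is at least
$$\frac{\alpha^2(q-n)^2}{d(n+1)}\ge\frac{\alpha^2d}{16(n+1)}.$$

The vector $\hat t$ is determined by the answers. Among balls of a given radius, the one centered at the mean has the greatest Gaussian mass. Moreover, a chi-squared variable with $m$ degrees of freedom is below $m/2$ with probability at most $e^{-m/16}$. Hence
$$\mathbb P\Big(|t-\hat t|^2\le\frac{\alpha^2d^2}{160(n+1)}\Big)\le e^{-d/80}.$$

### B.4 Final Bounds

Average over the seed and over $A$ conditioned on $\mathcal E$, and apply (6). This yields a fixed $u\in\mathcal U_d$ and a universal $c_1>0$ with
$$\mathbb P\Big(|\hat\theta-\theta_F|\ge\frac{c_1\sigma^2d}{\sqrt{n+1}}\Big)\ge1-2e^{-d/80}.\tag{7}$$
The excess-risk bound follows from $F(\theta)-\min F\ge\frac14|\theta-\theta_F|^2$.

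The measure $\pi_F$ is $\beta/2$-strongly log-concave. Integration by parts and Gaussian concentration give, respectively,
$$\int|\theta-\theta_F|^2\,\mathrm d\pi_F\le2d/\beta,\qquad\pi_F\big(|\theta-\theta_F|\ge4\sqrt{d/\beta}\big)\le e^{-d}.$$
If $n+1\le c_1^2\beta\sigma^4d/25$, the radius in (7) is at least $5\sqrt{d/\beta}$. This proves the total variation bound. For large $d$, the probability in (7) is at least $\frac12$. The test function $|\theta-\theta_F|$ then gives $W_1\ge(\frac52-\sqrt2)\sqrt{d/\beta}\ge\sqrt{d/\beta}$. ∎

## C Proof of Proposition 3.4

Fix $\theta$ and put $T=\nabla^3u(\theta)$, $\tau=\tau(\theta)$ and $\gamma=\sigma^2/(2s)$. It suffices to sample approximately from $\mathcal N(\gamma\tau,I)$, then multiply by $s$ and add $\nabla u(\theta)$.

For unit vectors $a,b$, Assumption 3.1 shows that
$$\zeta^{-2}\big[\nabla u(\theta+\zeta a+\zeta b)-\nabla u(\theta+\zeta a)-\nabla u(\theta+\zeta b)+\nabla u(\theta)\big]$$
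is within $\zeta$ of $T[a,b]$. Four queries therefore evaluate any $T[a,b]$ with error at most $\zeta|a||b|$, for any chosen $\zeta>0$.

If $\gamma>1$, compute $\tau$ accurately from $d$ such evaluations and add Gaussian noise to $\gamma\tau$. From now on, assume $\gamma\le1$.

### C.1 The Thermostatted Flow

For $\kappa>0$ and $Z=(x,y,z)\in\mathbb R^{3d}$, consider
$$\dot x=y,\qquad\dot y=-x+\kappa T[z,z],\qquad\dot z=-\kappa T[y,z].\tag{8}$$
Write the vector field as $V(Z)=JZ+\kappa B(Z,Z)$, where
$$JZ=(y,-x,0),\qquad B(Z,Z')=(0,\,T[z,z'],\,-T[y,z']).$$
Then $\|J\|\le1$ and $|B(Z,Z')|\le|Z||Z'|$. Let $\Gamma(Z)$ be the $x$-component at time $\pi/2$ of the solution started at $Z$.

**Lemma C.1.** Let $R\ge1$ and $\kappa R\le1/50$.

1. The flow preserves $|Z|$ and the law $\mathcal N(\kappa\tau,I)\otimes\mathcal N(0,I)\otimes\mathcal N(0,I)$.
2. If $(x,y,z)$ and $(x',y,z)$ have norm at most $R$, then $|\Gamma(x,y,z)-\Gamma(x',y,z)|\le\frac12|x-x'|$.
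3. For $K\ge1$, there is a map $\hat\Gamma$, computable with $CK^2$ queries, such that $|\hat\Gamma(Z)-\Gamma(Z)|\le43R\,2^{-K}$ whenever $|Z|\le R$.

*Proof.* (1) By the symmetry of $T$,
$$\langle Z,V(Z)\rangle=\kappa T[z,z,y]-\kappa T[y,z,z]=0.$$
Thus the norm is conserved and the flow exists for all time. The stated law has density $f\propto\exp(-|Z|^2/2+\kappa\langle\tau,x\rangle)$. We compute
$$\operatorname{div}V=-\kappa\sum_iT[y,e_i,e_i]=-\kappa\langle\tau,y\rangle,\qquad\langle V,\nabla\log f\rangle=\kappa\langle\tau,y\rangle.$$
Hence $\operatorname{div}(fV)=0$, and Liouville's theorem gives invariance.

(2) Let $D_t$ be the difference of the two solutions. Both stay in the ball of radius $R$, so $|\dot D_t-JD_t|\le2\kappa R|D_t|$. Since $e^{tJ}$ is orthogonal, Duhamel's formula and Grönwall's inequality give
$$|D_t-e^{tJ}D_0|\le(e^{2\kappa Rt}-1)|D_0|.$$
At $t=\pi/2$, the $x$-component of $e^{tJ}(x-x',0,0)$ vanishes. The claim follows from $e^{\pi/50}-1\le\frac12$.

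(3) The Taylor coefficients of the solution in time satisfy $c_0=Z$ and
$$(k+1)c_{k+1}=Jc_k+\kappa\sum_{i=0}^kB(c_i,c_{k-i}).$$
By induction, $|c_k|$ is at most the $k$th Taylor coefficient of the solution of $\dot m=m+m^2/(50R)$ with $m(0)=R$. That solution is
$$m(t)=\frac{50Re^t}{51-e^t}.$$
Its radius of convergence is $\log51>\pi$, and $m(\pi)\le42R$. Therefore
$$\sum_{k>K}|c_k|(\pi/2)^k\le42R\,2^{-K}.$$

Computing $c_1,\dots,c_K$ takes $K(K+1)$ evaluations of $T$. This computation is a fixed finite composition of bounded linear and bilinear maps. Its finite-difference error therefore tends to zero with $\zeta$, uniformly over $u$, $\theta$ and $|Z|\le R$. Choose $\zeta$ so that this error contributes at most $R\,2^{-K}$. ∎

### C.2 The Estimator

Let $\ell=\log(ed/\varepsilon)$. For a large universal $C_0$, set
$$R=C_0\sqrt{d\ell},\quad N=\lceil5000\gamma^2R^2\rceil,\quad\kappa=\gamma\sqrt{2/N},\quad K=\lceil\log_2(200\sqrt N R/\varepsilon)\rceil.$$
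Then $\kappa R\le1/50$ and $8\le K\le C\ell$. Starting from $x_0=0$, iterate
$$x_{j+1}=\hat\Gamma(x_j,y_j,z_j),\qquad0\le j<K,$$
with fresh standard Gaussian vectors $y_j,z_j$. Run $N$ independent copies and return
$$\frac1{\sqrt{2N}}\sum_{i=1}^Nx_K^{(i)}+\frac{\xi}{\sqrt2}.\tag{9}$$
The number of queries is at most $CNK^3\le C(1+\gamma^2d)\ell^4$.

For the analysis, couple each copy with an ideal chain. This chain starts from an independent $x_0'\sim\mathcal N(\kappa\tau,I)$ and follows $x'_{j+1}=\Gamma(x'_j,y_j,z_j)$. By Lemma C.1(1), every $x'_j$ has law $\mathcal N(\kappa\tau,I)$. If each $x_K^{(i)}$ in (9) is replaced by its ideal counterpart, the result has exactly the law $\mathcal N(\gamma\tau,I)$.

Let $\mathcal G$ be the event that $|(x'_j,y_j,z_j)|\le R/2$ in every copy and for every $j<K$. Since $|\kappa\tau|\le d/(50R)\le R/4$, Gaussian concentration gives
$$\mathbb P(\mathcal G^c)\le NKe^{-R^2/128}\le\varepsilon/2$$
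for large $C_0$. Here we used $N\le5000R^2+1$.

On $\mathcal G$, the distances $e_j=|x_j-x'_j|$ satisfy $e_0\le R/2$. As long as $e_j\le R/2$, Lemma C.1 applies and gives
$$e_{j+1}\le\tfrac12e_j+43R\,2^{-K}\le R/2.$$
Iterating yields $e_K\le87R\,2^{-K}$. The actual and ideal normalized sums in (9) thus differ by at most $87\sqrt N R\,2^{-K}\le\varepsilon/2$ on $\mathcal G$. Finally,
$$\mathrm{TV}\big(\mathcal N(a,\tfrac12I),\mathcal N(a',\tfrac12I)\big)\le|a-a'|,$$
so the total error is at most $\varepsilon$. ∎

## D Proof of Theorem 3.6

Put $\mu=\delta/2$. By (3), $\mu I\preceq\nabla^2v\preceq3I$. Since $|\nabla v(0)|\le\frac12$, we have $|\theta_v|\le1/\delta$. Integration by parts gives $\int|\theta-\theta_v|^2\,\mathrm d\pi^\star\le d/(\mu\beta)$.

### D.1 Bound in Wasserstein Distance

For an $m$-strongly convex, $M$-smooth potential and a step $h\le2/(m+M)$, Theorem 1 of Dalalyan and Karagulyan (2019) bounds the $W_2$ error after $k$ Langevin steps. The bound is $(1-mh)^k$ times the initial error, plus $1.65(M/m)\sqrt{hd}$.

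Apply it to $\beta v$ with $h=\lambda/\beta$. For the chain (4) started at $0$,
$$W_2(\theta_k,\pi^\star)\le C_\delta\big(e^{-\mu\lambda k}\sqrt d+\sqrt{\lambda d/\beta}\big).$$
This is at most $\frac\varepsilon3\sqrt{d/\beta}$ when $\lambda=c_\delta\varepsilon^2$ and $k=\lceil C_\delta\Lambda/\varepsilon^2\rceil$.

Simulate the chain to total variation $\varepsilon'$ by Corollary 3.5, and project the result onto the ball of radius $\varrho$ about $0$. The projection is $1$-Lipschitz, so
$$W_1(\hat\theta,\pi^\star)\le2\varrho\varepsilon'+W_2(\theta_k,\pi^\star)+\varrho^{-1}\int|\theta|^2\,\mathrm d\pi^\star.$$
The last integral is at most $C_\delta d$. Taking $\varrho=C_\delta\sqrt{\beta d}/\varepsilon$ and then $\varepsilon'=c_\delta\varepsilon^2/\beta$ proves (a).

### D.2 Bound in Total Variation

Put
$$S=\lceil C_1\Lambda\rceil,\qquad h^{-1}=\Big\lceil C_2S(1+\beta\sigma^4d)\Big(1+\frac{d^2}{\beta\varepsilon^2}\Big)\Big\rceil.$$
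The large constants depend only on $\delta$. We choose $C_2$ first and then $C_1$.

Let $\Theta_0=0$, $\theta_j=\Theta_{jh}$ and $H_j=H(\theta_j)$. On $[jh,(j+1)h]$, define
$$\mathrm d\Theta_t=-\big[\nabla v(\theta_j)+H_j(\Theta_t-\theta_j)\big]\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t.$$
Write $\varphi(a)=(1-e^{-a})/a$. Given $\theta_j$, for $0\le r\le h$,
$$\Theta_{jh+r}-\theta_j\sim\mathcal N\Big(-r\varphi(rH_j)\nabla v(\theta_j),\ \tfrac{2r}\beta\varphi(2rH_j)\Big).\tag{10}$$

**Moments.** We have $\nabla v(\theta_j)=\bar V(\theta_j-\theta_v)$ for some $\mu I\preceq\bar V\preceq3I$, and $\|\varphi(hH_j)-I\|\le h$. For $h\le\mu/6$, it follows that
$$\|I-h\varphi(hH_j)\bar V\|\le1-\mu h+3h^2\le1-\mu h/2.$$
By (10) and Minkowski's inequality,
$$\|\theta_j-\theta_v\|_{L^4}\le\delta^{-1}e^{-\mu jh/2}+C_\delta\sqrt{d/(\beta h)}.\tag{11}$$
For $jh\ge S$, the right side is at most $C_\delta\sqrt{d/(\beta h)}$. A second use of (10) shows that the increment $D_t=\Theta_t-\theta_j$, for $t\in[jh,(j+1)h]$, then satisfies
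$$\|D_t\|_{L^4}\le C_\delta\sqrt{hd/\beta}.$$

**Comparison with the diffusion.** Let $Y$ solve $\mathrm dY_t=-\nabla v(Y_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t$ on $[S,2S]$, with $Y_S$ distributed as $\Theta_S$. By Assumption 3.1,
$$|\nabla v(\Theta_t)-\nabla v(\theta_j)-H_jD_t|\le\tfrac12|D_t|^2+\tfrac12\sigma^2d\,|D_t|.$$
Both drifts have linear growth, so Girsanov's theorem applies and gives
$$\mathrm{KL}(\Theta_{2S}\|Y_{2S})\le\frac\beta8\int_S^{2S}\mathbb E\big[|D_t|^4+\sigma^4d^2|D_t|^2\big]\mathrm dt\le C_\delta Sh\,\frac{d^2}\beta(1+\beta\sigma^4d).$$
For large $C_2$, this is at most $\varepsilon^2/8$.

For a convex potential, the entropy–cost inequality of Bobkov et al. (2001) reads, in our normalization,
$$\mathrm{KL}(Y_{t+1}\|\pi^\star)\le\tfrac\beta4W_2^2(Y_t,\pi^\star).$$
Synchronous coupling contracts $W_2$ at rate $\mu$. Together with (11), this gives
$$\mathrm{KL}(Y_{2S}\|\pi^\star)\le C_\delta e^{-2\mu S}d/h\le\varepsilon^2/8$$
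for large $C_1$. Two applications of Pinsker's inequality yield $\mathrm{TV}(\Theta_{2S},\pi^\star)\le\varepsilon/2$.

**Implementation.** Define
$$\psi(a)=\big(2\varphi(2a)-\tfrac12\varphi(a)^2-\tfrac12\big)^{1/2}.$$
This function is analytic near $0$, where it equals $1$. Let $G\sim\mathcal N(\nabla v(\theta_j),(2\beta h)^{-1}I)$. Comparing means and covariances with (10), we see that $\theta_{j+1}$ has the same conditional law as
$$\theta_j-h\varphi(hH_j)G+\sqrt{h/\beta}\,\psi(hH_j)\xi+\sqrt{h/(2\beta)}\,\xi'.$$

Replace $\varphi$ and $\psi$ by their Taylor polynomials of degree $K$, and compute products with $H_j$ by sufficiently fine differences of gradients. This takes $CK$ queries. For $h$ below a universal constant, the resulting error is at most $C2^{-K}(h|G|+\sqrt{h/\beta}\,|\xi|)$. Because the independent term $\xi'$ is unchanged, the one-step total variation error is at most
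$$C2^{-K}\big(\sqrt\beta\,|\nabla v(\theta_j)|+\sqrt d\big).$$

The total variation between the two path laws is at most the sum of the one-step errors, averaged under the ideal chain. By (11), choosing $K=\lceil C_\delta\Lambda\rceil$ makes this sum over $2S/h$ steps at most $\varepsilon/4$.

Finally, generate each $G$ by Proposition 3.4 with accuracy $\varepsilon h/(8S)$, which adds at most $\varepsilon/4$ in total. Since $h\beta\sigma^4d\le1$, each step costs at most $C_\delta\Lambda^4$ queries. Multiplying by $2S/h$ proves (b). ∎

## E Proof of Theorem 3.7

**Rescaling.** For $L\ge1$, the map $u\mapsto L^2u(\cdot/L)$ preserves $\mathcal U_d$. The target of the rescaled objective at $(\beta,\sigma)$ is the dilation by $L$ of the target of $u$ at $(\beta L^2,\sigma/L)$. This correspondence preserves $\beta\sigma^2$, total variation, and $\sqrt\beta\,W_1$. We may therefore assume that $\sigma^2d=1+\delta$ and $\beta\ge C_\delta d$.

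**A quartic that cancels the curvature.** Write $\theta=(x,y)\in\mathbb R^p\times\mathbb R^{d-p}$ with $p=\lfloor\delta d/16\rfloor$, and let
$$P(\theta)=\tfrac1{24}\big(|x|^4-6|x|^2|y|^2+|y|^4\big)=\tfrac1{24}\operatorname{Re}(|x|+i|y|)^4.$$
By Banach's theorem, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence $\|\nabla^4P\|=1$, and $\|\nabla^jP(\theta)\|\le|\theta|^{4-j}$ for $0\le j\le4$.

Put $M=1-\delta/8$. Direct differentiation gives
$$M\tfrac{\sigma^2}2\Delta P=-\tfrac m2|x|^2+m'|y|^2,$$
where
$$m=\tfrac{M\sigma^2}6(3d-4p-2),\qquad m'=\tfrac{M\sigma^2}{12}(d+2-4p).$$
For $d\ge16/\delta$, we have $0\le m'\le1$ and
$$1\ge m\ge\tfrac12(1+\delta)(1-\delta/8)^2\ge\tfrac12+\tfrac\delta4.$$

**The instances.** We choose constants depending only on $\delta$, in this order: a small $b\in(0,1)$, then $\nu=b/512$, then a large $K$, and finally a small $r$. Put $\rho=r/8$ and
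$$\omega(\theta)=\chi\big(9+K^{-1}\log(|\theta|/r)\big),\qquad\Psi(\theta)=|\theta|^2\chi(25|\theta|^2),$$
with $\omega(0)=1$. The function $\omega$ equals $1$ for $|\theta|\le r$ and vanishes for $|\theta|\ge re^{7K}$. It satisfies $\|\nabla^j\omega\|\le C/(K|\theta|^j)$ for $1\le j\le4$.

In the ball of radius $6\rho$ in $\mathbb R^p\times\{0\}$, take a maximal $2\rho$-separated set containing $0$, and then remove $0$. Call the result $\mathcal Z$. A volume comparison gives $|\mathcal Z|\ge3^p-1\ge2^p$. Define
$$u_0=(\tfrac m2+\nu)|\theta|^2+M\omega P,\qquad u_z=u_0-b\rho^4\Psi\big((\theta-z)/\rho\big),\quad z\in\mathcal Z.$$

Leibniz's rule gives $\|\nabla^4u_z\|\le M(1+C/K)+Cb$, which is at most $1$ for small $b$ and large $K$. For small $r$, the second and third derivatives of $u_z-(\frac m2+\nu)|\theta|^2$ have norm at most $\delta/4$. The bump is supported in the closed ball $B_z$ of radius $4\rho/5$ about $z$, which excludes $0$. Thus $u_z\in\mathcal U_d$, and likewise $u_0\in\mathcal U_d$.

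**Location of the mass.** Let $v_0$ and $v_z$ be the regularized objectives, with the common constant $(\frac m2+\nu)\sigma^2d$ removed. Then
$$v_0=(\tfrac m2+\nu)|\theta|^2+\omega\big(-\tfrac m2|x|^2+m'|y|^2\big)+E,$$
where
$$E=M\omega P+M\tfrac{\sigma^2}2\big(2\langle\nabla\omega,\nabla P\rangle+P\Delta\omega\big).$$
Since $\sigma^2d\le2$, we can choose $K$ and $r$ so that
$$|E|\le C\big(r^2e^{14K}+K^{-1}\big)|\theta|^2\le\tfrac\nu2|\theta|^2.$$
It follows that $v_0\ge\frac\nu2|\theta|^2$ everywhere, and $v_0\le2\nu r^2+2|y|^2$ for $|\theta|\le r$.

Outside $B_z$, we have $v_z=v_0$. On the ball of radius $\rho'=\rho\sqrt b/4$ about $z$, we have $u_z=u_0-b\rho^2|\theta-z|^2$, and so
$$v_z\le2\nu r^2+2\rho'^2-b\rho^2\sigma^2d\le-b\rho^2/2.$$
This ball contains a cube of side $2\rho'/\sqrt d$. For $\beta\ge C_\delta d$, the target of $u_z$ therefore satisfies
$$\pi^\star(B_z^c)\le\Big(\frac{2\pi}{\beta\nu}\Big)^{d/2}\Big(\frac{\sqrt d}{2\rho'}\Big)^de^{-\beta b\rho^2/2}\le e^{-d}.$$

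**Indistinguishability.** Fix the seed and run the algorithm on $u_0$. Its $n$ queries and its output meet at most $n+1$ of the disjoint open balls $B(z,\rho)$. For every other $z$, the run on $u_z$ is identical. Averaging over the seed, we find $z\in\mathcal Z$ such that, on $u_z$,
$$\mathbb P\big(\hat\theta\in B(z,\rho)\big)\le(n+1)2^{-p}\le\tfrac14.$$
Thus $\mathrm{TV}\ge\frac34-e^{-d}\ge\frac12$. The test function $\min\{\rho/5,\operatorname{dist}(\cdot,B_z)\}$ gives $W_1\ge\rho/10$, which is at least $\sqrt{d/\beta}$ for $\beta\ge C_\delta d$. ∎

## F Proof of Proposition 3.9

For $u=\frac a2|\theta|^2$, the target is $\mathcal N(0,(a\beta)^{-1}I)$. Solving the linear recursion (2) gives $\theta_k\sim\mathcal N(0,r_a(a\beta)^{-1}I)$, where
$$r_a=\frac{2+\lambda\beta\sigma^2a^2}{2-\lambda a}\big(1-(1-\lambda a)^{2k}\big).$$
By Chebyshev's inequality applied to $|\theta|^2$, the hypothesis forces $|r_a-1|\le C/\sqrt d$ for $a=1,2$. Since $\lambda\le\frac12$,
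$$\frac{r_2}{r_1}\ge\frac{2+4\lambda\beta\sigma^2}{2+\lambda\beta\sigma^2}.$$
For large $d$, it follows that $\lambda\beta\sigma^2\le C/\sqrt d\le1$. Then $\frac12\le r_1\le4\lambda k$, and hence
$$k\ge\frac1{8\lambda}\ge c\beta\sigma^2\sqrt d.\qquad∎$$
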